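# Convergence of Learning with Local Search MCMC Layers Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search MCMC layers turn the moves of a heuristic into a gradient estimator for a convex loss. Training provably converges when the chain length grows exponentially with the norm of the parameter, but the chains used in practice are short. We ask on which datasets a given layer can be trained with short chains, and show that no algorithm can tell. For every recursively enumerable set $A$, we construct one connected neighborhood system on a hypercube such that training on the $N$-th of a simple sequence of datasets converges almost surely if and only if $N\in A$. This holds with one MCMC step per update, and also with polynomially growing chains. The model is a product of Bernoulli distributions, so the difficulty comes entirely from the interaction between the local search and the parameter updates.

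## 1 Introduction

Combinatorial layers allow a learned model to output decisions from a finite set $\mathcal Y\subset\mathbb R^d$. For problems that are too hard for exact solvers, Vivier-Ardisson et al. (2025) propose the layer

$$\theta\mapsto\widehat y_t(\theta):=\mathbb E_{\pi_\theta}[Y],\qquad \pi_\theta(y)\propto\exp(\langle\theta,y\rangle/t).$$

They estimate it with $K$ steps of a Metropolis-Hastings chain whose proposals are local search moves. The associated Fenchel-Young loss is convex. In the unconditional setting, their Proposition 5 shows that stochastic gradient descent with a persistent chain converges almost surely to its minimizer, for any connected neighborhood system.

This guarantee requires $K$ to grow exponentially with $\|\theta\|$. Yet the appeal of the layer is that $K$ can be small, and their experiments do not let it grow. This raises a question: *given a neighborhood system, on which datasets are short chains enough?*

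One could hope for a criterion that is read off the neighborhood graph, like that of Hajek (1988) for simulated annealing. Indeed, the state space is finite, the sampler is reversible, the loss is strictly convex, and the data enter only through their mean. We show that no computable criterion exists. Our contributions are the following:

- We construct a neighborhood system on $\{0,1\}^d$ under which training runs a prescribed counter machine. The input of the machine is read from the mean of the dataset.
- We show that the simulation survives the randomness of the sampler and recovers from arbitrary initial conditions.
- We prove that training converges almost surely, from every initialization, if the machine halts. Otherwise it diverges with positive probability from every initialization, and with probability arbitrarily close to one from explicit initializations (Theorem 1).
- We deduce that, for one fixed layer, convergence is undecidable, its probability cannot be approximated, and convergent runs admit no computable bound on their excursions (Corollary 1).

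The appendix contains a table of notation and all proofs.

## 2 Background and Related Work

### 2.1 Problem setup

We take $\mathcal Y=\{0,1\}^d$, as in the binary vector experiments of Vivier-Ardisson et al. (2025). Then $\pi_\theta$ is a product distribution, and $\widehat y_t(\theta)$ is the coordinatewise sigmoid of $\theta/t$. For a dataset with mean $\mu\in(0,1)^d$, the empirical risk has gradient $\widehat y_t(\theta)-\mu$ and unique minimizer $\theta^\star=t\,\mathrm{logit}(\mu)$.

**Sampler.** A neighborhood system $\mathcal N$ is an undirected graph on $\mathcal Y$ without loops. Let $d^*$ be its maximum degree and $q:=1/(2d^*)$. The chain proposes each neighbor with probability $q$, and otherwise stays put. Its kernel is

$$P_\theta(y,y')=q\min\{1,e^{\langle\theta,y'-y\rangle/t}\}\quad\text{for }y'\in\mathcal N(y),$$

with the remaining mass, at least $1/2$, on $y$. We call $\langle\theta,y\rangle$ the *score* of $y$.

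**Training.** Iteration $n\ge1$ makes $K_n$ steps of $P_{\theta_{n-1}}$ from $y_{n-1}$. Let $\bar y_n$ be the average of the $K_n$ resulting states, and $y_n$ the last one. The update is

$$\theta_n=\theta_{n-1}+\gamma_n(\mu-\bar y_n).\tag{1}$$

A *short schedule* consists of a temperature $t>0$, step sizes $\gamma_n=an^{-b}$ with $a>0$ and $\frac12<b<1$, and a deterministic, nondecreasing, polynomially bounded sequence $K_n\ge1$. We always assume a short schedule. Of the four conditions in Proposition 5 of Vivier-Ardisson et al. (2025), we therefore drop only the exponential lower bound on $K_n$.

### 2.2 Learning with persistent chains

Recursion (1) goes back to Younes (1988), who proved convergence for Gibbs fields with step sizes $a/n$ and small $a$. It is also known as persistent contrastive divergence (Tieleman, 2008).

Such recursions can diverge when mixing deteriorates with the parameter. This was observed by Younes (1999); see also Bouchard-Côté et al. (2024) and Süleymanoğlu (2026) for divergence caused by a frozen chain. A standard remedy is to add projections (Andrieu and Vihola, 2014).

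The mechanism closest to ours appears in wireless networks. Ghaderi et al. (2014) show that a slowly mixing random-access chain can drive queue lengths along unstable, piecewise linear paths with random switches. We show that, for (1), paths of this kind can be programmed.

### 2.3 Undecidability in dynamics and learning

Systems with piecewise constant derivatives can simulate arbitrary computations (Asarin et al., 1995). Counter machines have been used to prove that stability is undecidable for constrained random walks (Gamarnik, 2002), for the Skorokhod problem from a given initial state (Gamarnik and Katz, 2010), and for Hawkes processes (Baeumer and Kresin, 2026). We follow this strategy. We also borrow the idea of restarting the machine to handle arbitrary initial configurations (Blondel et al., 2001).

In learning, online gradient descent can encode polynomial-space computations (Chatziafratis et al., 2019), and replicator dynamics in games is Turing complete (Andrade et al., 2023). These results concern changing losses or several players. Here there is one strictly convex loss, and the chain is restricted to Metropolis transitions for the model being fitted. To our knowledge, decidability has not been studied in this setting.

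**Counter machines.** A machine has three counters and instructions $1,\dots,J$. Instruction $J$ halts. Every other instruction has one of two forms:

- increment counter $i$ and go to $j'$;
- if counter $i$ is zero go to $j''$, otherwise decrement it and go to $j'$.

On input $N\ge1$, the machine starts at instruction $1$ with counters $(N,0,0)$. Every recursively enumerable set is the set of inputs on which some such machine halts. Indeed, two counters suffice when the input is given as $2^N$ (Minsky, 1967, Chapter 14), and a third allows this encoding to be computed. We fix a machine and denote its halting set by $A$.

## 3 A layer that runs a counter machine

We first reduce the parameter to nine real variables, and then design moves that compute with them.

### 3.1 From binary vectors to profiles

**Profiles and cells.** Let $d=9m$, with $m\ge4$ even. Split the coordinates into nine blocks of size $m$, labeled

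$$\beta,\ \omega,\ \tau,\ \zeta,\ u,\ u',\ c_1,\ c_2,\ c_3.$$

We write $e_\beta,\dots,e_{c_3}$ for the basis of $\mathbb R^9$. The *profile* $v(y)\in\mathbb Z^9$ records, for each block, $m/2$ minus the number of ones of $y$ in that block. A *cell* is the set of all states with a given profile.

**Datasets.** The dataset $\mathcal D_N$ has $mN$ observations: $mN/2$ copies of $\mathbf 1$, one copy of the indicator of block $\zeta$, and zero vectors for the rest. Its mean $\mu$ equals $\frac12+\frac1{mN}$ on block $\zeta$ and $\frac12$ elsewhere. Training thus amounts to fitting $d$ independent, nearly fair coins.

**Reduced dynamics.** Let $x\in\mathbb R^9$ be the vector of block sums of $\theta$. Let the *residual* $\xi\in\mathbb R^d$ be $\theta$ minus its block averages. Then

$$\langle\theta,y-\tfrac12\mathbf 1\rangle=-\frac{\langle x,v(y)\rangle}m+\langle\xi,y\rangle,\qquad x_n=x_{n-1}+\gamma_n\Big(v(\bar y_n)+\frac{e_\zeta}N\Big),\tag{2}$$

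where $v$ is extended affinely. While the chain stays in a cell, $x$ moves at constant velocity. The next proposition shows that the residual only perturbs the scores by a bounded amount.

**Proposition 1 (Bounded residual).** *Suppose that $\mathcal N(y)\cup\{y\}$ is a union of cells that depends only on the cell of $y$, and allow any $0<q\le1/(2d^*)$. If training on $\mathcal D_N$ is started after iteration $n_0$, then*

$$\mathbb P\Big(\sup_{n\ge n_0}\|\xi_n\|_2\ge\rho\Big)\le\frac{C(1+\|\xi_{n_0}\|_2^2)}{\rho^2}\qquad\text{for all }\rho>0,$$

*where $C$ does not depend on $N$, $n_0$ or the initialization.*

See Appendix A.1 for the proof.

### 3.2 From instructions to neighborhoods

**Nodes and gates.** We describe the program by a directed graph. Each node $p$ receives a profile $v_p$, and hence a velocity $\nu_p$:

$$v_p=\ell_pe_\beta+e_\tau+w_p,\qquad \nu_p=v_p+e_\zeta/N.$$

Each arc $\alpha:p\to p'$ receives a profile $z_\alpha$, called its *gate*, through which the chain must pass to go from $p$ to $p'$. We call $g_\alpha:=z_\alpha-v_p$ the *guard* of the arc. By (2), the gate becomes accessible when $\langle g_\alpha,x\rangle$ falls to about zero.

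The main obstacle is reversibility. To prevent the chain from going back, each passage from a gate to the next node must increase the score substantially, even along the loops of the program. We keep $x_\beta$ large, so that decreasing the *level* $\ell_p$ gives such an increase. To return to a high level, the chain first "winds up" $x_\omega$, and then uses the score gained by reversing the velocity of $x_\omega$.

**Routines.** Each instruction $j<J$ has a routine

$$\mathsf{entry}_j\to\mathsf{wind}_j\to\mathsf{unwind}_j\to\text{work nodes}.$$

There is also a reset routine, $\mathsf{wind}_0\to\mathsf{unwind}_0\to$ work nodes. The halting instruction has the single node $\mathsf{entry}_J$, which we call the *exit*. Every entry node, including the exit, has a *reset arc* to $\mathsf{wind}_0$.

We set $w_p=0$ at entry nodes, $w_p=Me_\omega$ at wind nodes, and $w_p=-Me_\omega$ at unwind nodes, where $M$ is defined below. Table 1 lists the work nodes. They store a counter value $n_i$ as $x_{c_i}=2n_ix_u$.

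*Table 1: Work nodes, in order of execution. The first two rows are repeated for $\rho=u,u',c_1,c_2,c_3$. The first test node has two outgoing arcs.*

| Routine | $w_p$ | Guard | Head of the arc |
|---|---|---|---|
| Reset: clear $\rho$ | $-e_\rho$ | $e_\rho$ | next node |
| | $e_\rho$ | $-e_\rho$ | next node |
| Reset: load unit | $2e_u$ | $e_\zeta-e_u$ | next node |
| Reset: load input | $2e_{c_1}$ | $e_\tau-e_{c_1}$ | $\mathsf{entry}_1$ |
| Increment | $-e_u+e_{u'}+e_{c_i}$ | $e_u$ | next node |
| | $e_u-e_{u'}+e_{c_i}$ | $e_{u'}$ | $\mathsf{entry}_{j'}$ |
| Test and decrement | $-e_u+e_{u'}-e_{c_i}$ | $e_u$ | next node |
| | (same node) | $e_{c_i}$ | $\mathsf{entry}_{j''}$ |
| | $e_u-e_{u'}-e_{c_i}$ | $e_{u'}$ | $\mathsf{entry}_{j'}$ |

**Levels.** Let $L=J+4$. Assign the levels $L,2L,3L,\dots$ first to the wind nodes, then to the entry nodes, then to the work nodes, and last to the unwind nodes. Within each routine, take the work nodes in reverse order of execution. The level then decreases along every arc except those leaving wind nodes. Let $M$ be the largest level.

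**Remaining gates.** Arcs leaving unwind nodes have guard $Me_\omega$. The reset arc leaving $\mathsf{entry}_j$ has gate $v_{\mathsf{wind}_0}+je_\beta$. Every other arc $p\to p'$ leaving an entry or wind node has gate $v_{p'}+e_\beta$.

**Proposition 2 (One-way arcs and progress).** *The node and gate profiles are pairwise distinct. For every arc $\alpha:p\to p'$, every node or gate profile $v$, and every $N\ge1$,*

$$\langle z_\alpha-v_{p'},\,v+e_\zeta/N\rangle\ge1\qquad\text{and}\qquad\langle g_\alpha,\nu_p\rangle\le-1.$$

See Appendix A.2 for the proof.

**Proposed neighborhood system.** Let $R$ be the largest $\ell_1$ norm of a node or gate profile, and set $m=10^4R$. The *circuit* $\mathcal S$ is the union of the node and gate cells. Let $\mathcal O$ be the union of $\mathcal Y\setminus\mathcal S$ and the exit cell. Two distinct states are neighbors if:

1. they lie in the same cell; or
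2. one lies in the gate cell of an arc, and the other in the cell of its tail or head; or
3. both lie in $\mathcal O$.

Every node has a directed path to $\mathsf{wind}_0$, so both $\mathcal S$ and the whole graph are connected. The hypothesis of Proposition 1 holds.

## 4 Theoretical analysis

### 4.1 Simulation inside the circuit

By *confined training* we mean (1) with rule 3 removed and $q$ unchanged. The *calibrated initialization of size $s$* has $\xi_0=0$, $x_0=s\,\nu_{\mathsf{entry}_J}$, and $y_0$ in the cell of $\mathsf{wind}_0$.

**Proposition 3 (Simulation).** *Consider confined training on $\mathcal D_N$, started after any iteration, from any parameter and any state of $\mathcal S$. Almost surely, the chain is in the exit cell infinitely often if $N\in A$, and finitely often if $N\notin A$.*

*Moreover, for every $\varepsilon>0$ there is an $s_\varepsilon$, independent of $N$, with the following property. If $N\notin A$ and $s\ge\max(s_\varepsilon,N^2)$, then from the calibrated initialization of size $s$, the chain avoids the exit cell forever with probability at least $1-\varepsilon$.*

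The proof is given in Appendix A.3. The sampler takes a reset arc at random times, which erases the accumulated errors and reloads the input. The unit $x_u$ is reloaded at a size proportional to the sum of the step sizes so far, whereas the errors between two resets are polylogarithmic in that sum.

### 4.2 Convergence outside the circuit

**Proposition 4 (Escape implies convergence).** *For training on $\mathcal D_N$ from any initialization, almost surely, if the chain visits $\mathcal O$ infinitely often then $\theta_n\to\theta^\star$.*

The proof is given in Appendix A.4. In $\mathcal O$, the chain finds nearly optimal states, which pull the parameter back to a norm of order $\log n$. The chain may then re-enter the circuit. However, since $m$ is much larger than $R$, the barriers of the circuit are by then too low to hold it.

### 4.3 Undecidability

**Theorem 1 (Every recursively enumerable set is a convergence set).** *For every recursively enumerable $A\subseteq\{1,2,\dots\}$, there are a dimension $d$ and a connected neighborhood system on $\{0,1\}^d$ such that, under every short schedule, training on $\mathcal D_N$ behaves as follows.*

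*(a) If $N\in A$, then $\theta_n\to\theta^\star$ almost surely, from every initialization.*

*(b) If $N\notin A$, then $\liminf_n\|\theta_n\|_1/n^{1-b}>0$ with positive probability, from every initialization.*

*(c) If $N\notin A$ and the initialization is calibrated with size $s\ge\max(s_\varepsilon,N^2)$, then with probability at least $1-\varepsilon$, we have $\|\theta_n\|_1\ge\gamma_1+\dots+\gamma_n$ for all $n$.*

See Appendix A.5 for the proof. Taking $A$ undecidable gives the following consequences, proved in Appendix A.6.

**Corollary 1 (A single undecidable layer).** *Let $K_n=1$, $t=1$ and $\gamma_n=n^{-3/4}$. There is a fixed connected neighborhood system on a fixed hypercube for which:*

1. *No algorithm decides, given a dataset, whether training from $\theta_0=0$ and $y_0=0$ converges almost surely.*
2. *For any $\delta<\frac12$, no algorithm computes the probability of convergence to within $\delta$, given a dataset and a rational initialization.*
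3. *No total computable function of the dataset and a rational initialization bounds the median of $\sup_n\|\theta_n\|_1$ on all instances that converge almost surely.*

The minimizers for the datasets $\mathcal D_N$ lie in a compact set. Hence $\|\theta^\star\|$, the condition number of the loss at $\theta^\star$, and the mixing time of $P_{\theta^\star}$ are all bounded uniformly in $N$. These quantities therefore do not control the behavior of training.

## 5 Conclusion, limitations and future work

With exponentially long chains, learning with a local search MCMC layer converges whenever the minimizer exists. We showed that with short chains, the set of datasets on which it converges can encode the halting problem, even for a fixed layer and a product model.

**Limitations.** Our neighborhood system is built for the purpose. Its dimension is large, and its moves can change many bits. The result rules out a general computable criterion, but not criteria for particular moves such as flips or 2-opt. It concerns the unprojected recursion (1) with $b<1$, and the probability in Theorem 1(b) may be very small.

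**Future work.** We do not know whether the program can be moved from the neighborhood system into the constraints, for instance those of a multi-dimensional knapsack with flips and swaps. We also leave open whether almost sure convergence is strictly harder than the halting problem.

## References

- G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. *EC*, 2023.
- C. Andrieu, M. Vihola. Markovian stochastic approximation with expanding projections. *Bernoulli*, 2014.
- E. Asarin, O. Maler, A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 1995.
- B. Baeumer, C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.
- V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou, J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 2001.
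- A. Bouchard-Côté, T. Campbell, G. Pleiss, N. Surjanovic. MCMC-driven learning. arXiv:2402.09598, 2024.
- V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. *COLT*, 2019.
- D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 2002.
- D. Gamarnik, D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694, 2010.
- J. Ghaderi, S. Borst, P. Whiting. Queue-based random-access algorithms: fluid limits and stability issues. *Stochastic Systems*, 2014.
- B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 1988.
- D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.
- M. Métivier, P. Priouret. Applications of a Kushner and Clark lemma to general classes of stochastic algorithms. *IEEE Transactions on Information Theory*, 1984.
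- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- G. C. Süleymanoğlu. Thermodynamic regulation of finite-time Gibbs training in energy-based models. arXiv:2603.02525, 2026.
- T. Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. *ICML*, 2008.
- G. Vivier-Ardisson, M. Blondel, A. Parmentier. Learning with local search MCMC layers. arXiv:2505.14240, 2025.
- L. Younes. Estimation and annealing for Gibbsian fields. *Annales de l'IHP, Probabilités et Statistiques*, 1988.
- L. Younes. On the convergence of Markovian stochastic algorithms with rapidly decreasing ergodicity rates. *Stochastics and Stochastics Reports*, 1999.

## Notation

| Notation | Description |
|---|---|
| $x$, $\xi$ | Block sums and residual of $\theta$ |
| $v_p$, $\nu_p$, $\ell_p$ | Profile, velocity and level of node $p$ |
| $z_\alpha$, $g_\alpha$ | Gate and guard of arc $\alpha$ |
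| $\mathcal S$, $\mathcal O$ | The circuit, and its complement together with the exit cell |
| $C$ | A constant whose value may change from line to line |

## A Proofs

### A.1 Proof of Proposition 1

**A drift inequality.** Fix $\theta$ and let $f(y)=\langle\xi,y\rangle$. The barycenter of a cell is constant on blocks, so $f$ sums to zero on every cell. Define

$$Q(y,y')=q\min\{1,e^{\langle\theta,y'-y\rangle/t}\}\quad\text{for }y'\in\mathcal N(y)\cup\{y\},$$

and $Q(y,y')=0$ otherwise. Let $r(y)=\sum_{y'}Q(y,y')\in[q,1]$. Then $P_\theta=Q+\mathrm{diag}(1-r)$.

On a cell, the score is $f$ plus a constant. By the hypothesis on $\mathcal N$, as $y'$ ranges over a cell, $r(y')$ is a nonincreasing function of $f(y')$, and $Q(y,y')$ is a nondecreasing one. Set $h=f/r$. Chebyshev's sum inequality, applied on each cell, gives

$$Qh(y)=\sum_{y'}f(y')\frac{Q(y,y')}{r(y')}\ge0.$$

Since $P_\theta h=Qh+h-f$, we obtain $f\ge h-P_\theta h$. With $H_\theta=P_\theta h$, telescoping yields

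$$\sum_{k=1}^KP_\theta^kf\ge H_\theta-P_\theta^KH_\theta.\tag{3}$$

The matrix $Q$ is globally Lipschitz in $\theta$, and $r\ge q$. Thus $\|H_\theta\|_\infty\le C\|\xi\|_2$ and $\|H_\theta-H_{\theta'}\|_\infty\le C(1+\|\xi\|_2)\|\theta-\theta'\|_2$.

**A supermartingale.** As $\mu$ is constant on blocks,

$$\|\xi_n\|_2^2\le\|\xi_{n-1}\|_2^2-2\gamma_n\langle\xi_{n-1},\bar y_n\rangle+C\gamma_n^2.$$

The sequence $\lambda_n=\gamma_n/K_n$ is nonincreasing. Define

$$W_n=C_0+\|\xi_n\|_2^2-2\lambda_{n+1}H_{\theta_n}(y_n),$$

with $C_0$ large enough that $W_n\ge1+\|\xi_n\|_2^2/2$. By (3) and the bounds on $H_\theta$,

$$\mathbb E[W_n\mid\mathcal F_{n-1}]\le W_{n-1}+C(1+\|\xi_{n-1}\|_2)(\gamma_n^2+\lambda_n-\lambda_{n+1})\le(1+\epsilon_n)W_{n-1},$$

where $\mathcal F_{n-1}$ is the history of the first $n-1$ iterations and $(\epsilon_n)$ is deterministic and summable. Hence $W_n/\prod_{k\le n}(1+\epsilon_k)$ is a nonnegative supermartingale. The maximal inequality gives the claim. ∎

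### A.2 Proof of Proposition 2

**Distinctness.** The nodes have distinct $\beta$-coordinates, all multiples of $L$. The gates of arcs leaving entry or wind nodes have distinct $\beta$-coordinates that are not multiples of $L$. Every other gate has the $\beta$-coordinate of its tail, and the guards at that tail are distinct and nonzero.

**First inequality.** The $\beta$-coordinate of $v+e_\zeta/N$ is at least $L\ge5$. Its coordinates other than $\beta$ and $\omega$ are at most $2$ in absolute value. If $p$ is an entry or wind node, $z_\alpha-v_{p'}$ is a positive integer multiple of $e_\beta$, and the inequality follows. Otherwise, $z_\alpha-v_{p'}$ has $\beta$-coordinate at least $L$, has $\omega$-coordinate zero, and its other coordinates have $\ell_1$ norm at most $5$. The inner product is then at least $25-10$.

**Second inequality.** For work nodes, it is read from Table 1. For unwind nodes, the inner product is $-M^2$. The other guards have the form

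$$g_\alpha=Me_\omega-\kappa e_\beta\ \ \text{(entry nodes)},\qquad g_\alpha=\kappa e_\beta-2Me_\omega\ \ \text{(wind nodes)},\tag{4}$$

with $1\le\kappa\le M$. The inner products are $-\kappa\ell_p$ and $\kappa\ell_p-2M^2\in[-2M^2,-M^2]$, respectively. ∎

### A.3 Proof of Proposition 3

**Time and phases.** Number the MCMC steps consecutively across iterations, and let time $i$ be the moment after step $i$. A step of iteration $n$ has *weight* $\gamma_n/K_n\le a$. Let $T_i$ be $s$ plus the total weight of steps $1,\dots,i$. Here $s\ge2$ is the size of the initialization if it is calibrated, and $s=2$ otherwise. Since the schedule is short, $T_i\to\infty$ and $\log(i+1)\le C\log T_i$, uniformly in $s$.

Let $X_i$ interpolate $(x_n)$: a step ending at $y$ adds its weight times $v(y)+e_\zeta/N$. The block sums used by the sampler at time $i$ differ from $X_i$ by a bounded amount. Let $D$ be the initial value of $\|X_i-T_i\nu_{\mathsf{entry}_J}\|_2$, so that $D=0$ in the calibrated case.

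A *phase at $p$* is a maximal interval spent in the cell of $p$ and the gates of its outgoing arcs. It can end by a forward move, from a gate to its head, or by a backward move, from the cell of $p$ to an incoming gate. An *entry time* is a time at which a forward move reaches an entry node. Entry times are at least two steps apart.

**Controlling the randomness.** A *push* along $\alpha$ is the following event. From the gate of $\alpha$, the next proposal lies in the head cell. From the tail cell, the next proposal lies in the gate and, if it is accepted, the following one lies in the head cell. A push is determined within two steps and has conditional probability at least $q^2$.

Time $i$ is *ready* for $\alpha$ if the chain is in the gate of $\alpha$, or in its tail cell with $\langle g_\alpha,X_i\rangle\le-\log T_i$. To each ready time we attach one such arc by a fixed rule. For $\Xi\ge1$, consider these conditions:

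- **(E1)** $\|\xi_n\|_1\le\Xi$ for all $n$.
- **(E2)** For all $i\ge1$, step $i$ lowers the score by at most $\Xi\log(i+1)$.
- **(E3)** For all $k\ge1$, if the ready times of ranks $k,\dots,k+\lceil\Xi\log(k+1)\rceil$ exist, one of them is followed by a push along its arc.
- **(E4)** The same holds for entry times and pushes along the reset arc.

Condition (E2) fails with probability at most $\sum_{i\ge1}(i+1)^{-\Xi/t}$. By considering every second ready or entry time, each of (E3) and (E4) fails with probability at most $\sum_{k\ge1}(1-q^2)^{\Xi\log(k+1)/2}$. With Proposition 1, the probability that all four hold tends to one as $\Xi\to\infty$. For calibrated initializations, this is uniform in $N$ and $s$.

We now fix a path satisfying (E1)–(E4). Implicit constants, and the thresholds $T^{(0)}$ and $T^{(1)}$ below, may depend on $\Xi$, $D$, the layer and the schedule. They do not otherwise depend on $N$ or $s$.

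**Step 1: arcs are one-way.** Up to an error of norm $D$, $X_i/T_i$ is a convex combination of circuit velocities, the error being divided by $T_i$. Proposition 2 therefore gives, for every arc $\alpha:p\to p'$,

$$\langle z_\alpha-v_{p'},X_i\rangle\ge T_i-O(1),\qquad (X_i)_\beta\ge T_i-O(1),\qquad\|X_i\|_2=O(T_i).$$

By (2), (E1) and (E2), there is a threshold $T^{(0)}$ such that, once $T_i\ge T^{(0)}$, no backward move occurs and all proposals in a push along a ready arc are accepted. Such a push ends the phase. By (E3), a phase thus contains $O(\log T_i)$ ready times up to time $i$. Only $O(1)$ steps are made before $T^{(0)}$ is reached.

**Step 2: one phase.** Consider a phase that starts in the cell of $p$, with values $(X,T)$ and $T\ge T^{(0)}$. For each outgoing arc, set

$$\sigma_\alpha=\frac{\max(\langle g_\alpha,X\rangle,0)}{|\langle g_\alpha,\nu_p\rangle|},\qquad\sigma=\min_\alpha\sigma_\alpha=O(T).$$

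We claim that the phase ends through an arc $\alpha$, with values $(X',T')$, such that

$$\sigma_\alpha\le\sigma+O(\log T),\qquad T'=T+\sigma+O(\log T),\qquad X'=X+\sigma\nu_p+O(\log T).\tag{5}$$

Times spent in gates are ready, so throughout the phase,

$$X_i=X+(T_i-T)\nu_p+O(\log T_i).$$

Since $\langle g_\alpha,\nu_p\rangle\le-1$, every time with $T_i-T\ge\sigma+C\log T_i$ is ready. Step 1 then gives $T_i-T\le\sigma+O(\log T_i)$ throughout the phase. Hence the phase ends, and $T'=O(T)$. Conversely, by (E1) and (E2), entering the gate of $\alpha$ requires $\langle g_\alpha,X_i\rangle\le O(\log T)$, and thus $T_i-T\ge\sigma_\alpha-O(\log T)$. This proves (5). The same upper bound shows that the phase in progress when $T^{(0)}$ is reached also ends.

**Step 3: the clocks.** By (5), an unwind phase ends with $X_\omega\le O(\log T)$. This bound persists until the next wind phase starts, since at most thirteen phases intervene and their nodes have zero $\omega$-velocity. By (4), this has two consequences.

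- At the intervening entry time, the chain is ready for every outgoing arc. A push therefore determines which arc is taken.
- The next wind phase has $\sigma\ge(T-O(\log T))/(2M^2)$. For $T^{(0)}$ large enough, it multiplies $T$ by at least $1+1/(4M^2)$.

One of any fifteen consecutive phases is a wind phase. So only $O(\log T)$ phases occur before the value $T$ is reached, and the total weight spent in gates is $O(\log^2T)$. Every node velocity has $\tau$-coordinate $1$ and $\zeta$-coordinate $1/N$. Therefore

$$X_\tau=T+O(\log^2T),\qquad X_\zeta=T/N+O(\log^2T).\tag{6}$$

**Step 4: one episode.** An *episode* runs from the start of a phase at $\mathsf{wind}_0$ to the start of the next one. It is *faithful* if its successive entry nodes form an initial segment of the run of the machine on input $N$.

Consider an episode starting at $T\ge T^{(0)}$. By Step 3, its first entry time has rank $O(\log T)$. By (E4), the episode ends after $O(\log\log T)$ entry times, and hence after $O(\log\log T)$ phases. Each phase multiplies $T_i$ by $O(1)$, so $\log T_i=O(\log T)$ throughout.

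By (5), the two clearing nodes for $\rho$ send $X_\rho$ to $\max(\min(X_\rho,0),0)=0$, up to $O(\log T)$. Let $\tilde T\ge T$ be the value of $T_i$ when the unit has been loaded, and set $U=\tilde T/N$. By (5) and (6), at that point $X_u=U+O(\log^2T)$. The next phase has $\sigma=\tilde T+O(\log^2T)$, and ends with $X_{c_1}=2NU+O(\log^2T)$. At the first entry time, we thus have

$$\big\|(X_u,X_{u'},X_{c_1},X_{c_2},X_{c_3})-U(1,0,2n_1,2n_2,2n_3)\big\|_\infty\le\eta,\tag{7}$$

with $(n_1,n_2,n_3)=(N,0,0)$ and $\eta=C\log^2T$.

Suppose that (7) holds at an entry time with $\eta\ge\log T$, and that the reset arc is not taken. The entry, wind and unwind phases change these five coordinates by $O(\log T)$. We apply (5) to the work nodes.

- For an increment, both phases have $\sigma=U+O(\eta)$. Up to $O(\eta)$, they restore $X_u$ and $X_{u'}$ and add $2U$ to $X_{c_i}$.
- For a test, the two arcs have $\sigma_\alpha=U+O(\eta)$ and $\sigma_\alpha=2n_iU+O(\eta)$. Assume $\eta\le U/C$ for a large enough $C$. If $n_i=0$, the arc to $\mathsf{entry}_{j''}$ is taken and the coordinates change by $O(\eta)$. If $n_i\ge1$, the other arc is taken. Up to $O(\eta)$, the two phases then restore $X_u$ and $X_{u'}$ and subtract $2U$ from $X_{c_i}$.

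So, as long as $\eta\le U/C$, each instruction is executed correctly and restores (7) with $C\eta$ in place of $\eta$. Over the whole episode, the error is at most

$$C^{O(\log\log T)}\log^2T=(\log T)^{O(1)}.$$

If $T\ge N^2$, then $U\ge\sqrt T$. Hence there is a threshold $T^{(1)}\ge T^{(0)}$ such that every episode starting at $T\ge\max(T^{(1)},N^2)$ is faithful.

**Step 5: conclusion.** Almost surely, (E1)–(E4) hold for some $\Xi$. There are then infinitely many episodes, and all but finitely many are faithful. If $N\notin A$, a faithful episode avoids the exit cell, so the chain is in that cell finitely often.

Suppose that $N\in A$, and that the machine halts after executing $h$ instructions. Split the entry times into consecutive groups of $h+1$. Consider the event that the first time of a group is followed by a reset push, and each of the others by a push along the non-reset arc (or the only arc, at the exit). Its conditional probability is at least $q^{2(h+1)}$, so it almost surely occurs infinitely often. By Steps 3 and 4, every sufficiently late occurrence leads to the exit.

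For the last claim, choose $\Xi$ so that (E1)–(E4) hold with probability at least $1-\varepsilon$ for all calibrated initializations. Take $s_\varepsilon=\max(T^{(1)},2)$ for this $\Xi$ and $D=0$. On that event, every episode is faithful. ∎

### A.4 Proof of Proposition 4

By Proposition 1, $(\xi_n)$ is almost surely bounded. Reversibility gives, for all $k\ge0$,

$$P_\theta^k(y,y')\le e^{\langle\theta,y'-y\rangle/t}.\tag{8}$$

From (2), we also have

$$\max_y\langle\theta,y-\tfrac12\mathbf 1\rangle=\tfrac12\|\theta\|_1\ge\tfrac12\|x\|_\infty,\qquad |\langle\theta,y-\tfrac12\mathbf 1\rangle|\le10^{-4}\|x\|_\infty+\|\xi\|_1\ \text{ for }y\in\mathcal S.\tag{9}$$

**Step 1: scores rarely drop.** Let $h_n=\lceil\log^2n\rceil$. We claim that almost surely, for all large $n$ and all $n<k\le n+h_n$,

$$\langle\theta_n,y_n-y_k\rangle\le2t\log n,\qquad\langle\theta_n,y_n-\bar y_{n+1}\rangle\le2t\log n.\tag{10}$$

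Erase the loops of $y_n,\dots,y_k$. This leaves distinct states $s_0=y_n,\dots,s_r=y_k$ and iterations $k_1<\dots<k_r$ such that iteration $k_j$ goes from $s_{j-1}$ to $s_j$. There are $O(h_n^{|\mathcal Y|})$ choices for these states and iterations. The parameter moves by $o(1)$ over the window. By (8), each choice therefore has conditional probability at most $Ce^{\langle\theta_n,s_r-s_0\rangle/t}$. So the first inequality fails with probability $O(h_n^{|\mathcal Y|}n^{-2})$.

Jensen's inequality and (8) give $\mathbb E\,e^{\langle\theta_n,y_n-\bar y_{n+1}\rangle/t}\le|\mathcal Y|$, so the second inequality fails with probability $O(n^{-2})$. The Borel-Cantelli lemma proves (10).

**Step 2: return to a logarithmic ball.** Let $B$ be the event that $\mathcal O$ is visited infinitely often and that $\|x_n\|_\infty>20t\log n$ for all large $n$. We show that $\mathbb P(B)=0$.

Let $\Delta_n(y)=\max_{y'}\langle\theta_n,y'-y\rangle$, and call $n$ *good* if $\Delta_n(y_n)\le t\log n$. Suppose that a step of iteration $n+1$ starts in $\mathcal O$, and that $\mathcal O$ contains a maximizer of the current score. That step ends at the maximizer with probability at least $q$. By (8), $n+1$ is then good with probability $1-O(1/n)$. Overall, for large $n$, it is good with conditional probability at least $q/2$.

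On $B$, for large $n$, (9) gives $\Delta_n\ge9t\log n$ on $\mathcal S$. All maximizers thus lie in $\mathcal O$. Almost surely on $B$, the following two facts hold.

- There are infinitely many good indices, by the conditional Borel-Cantelli lemma.
- For large $n$, if $y_n,\dots,y_{n+h_n-1}$ lie in $\mathcal O$, some index in $(n,n+h_n]$ is good. Indeed, $\sum_n(1-q/2)^{h_n}<\infty$.

If $n$ is large and good, (10) gives $\Delta_k(y_k)\le3t\log n+o(1)$ for $n\le k\le n+h_n$. These states lie in $\mathcal O$, so the window contains a later good index. By induction and (10), $\Delta_k(\bar y_{k+1})\le6t\log k$ for all large $k$. Since $|\langle\theta,\mu-\frac12\mathbf 1\rangle|\le\|x\|_\infty/m$, it follows that

$$\langle\theta_k,\bar y_{k+1}-\mu\rangle\ge\Big(\frac12-\frac1m\Big)\|x_k\|_\infty-6t\log k\ge3t\log k.$$

Thus $\|\theta_{k+1}\|_2^2\le\|\theta_k\|_2^2-6t\gamma_{k+1}\log k+C\gamma_{k+1}^2$ for all large $k$. This is impossible because $\sum_k\gamma_k=\infty$.

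Call $n$ *close* if

$$\|\theta_n-\theta^\star\|_2\le\frac{61\,t\log n}{\sqrt m}\qquad\text{and}\qquad\|\xi_n\|_1\le\frac{t\log n}{100}.$$

We have $\|\theta-\xi\|_2=\|x\|_2/\sqrt m\le3\|x\|_\infty/\sqrt m$. So, almost surely, infinitely many visits to $\mathcal O$ imply infinitely many close indices.

**Step 3: mixing near a close index.** Let $n$ be large and close, and let $n'$ be the first index with $\gamma_{n+1}+\dots+\gamma_{n'}\ge1$. Take $\theta=\theta_k$ with $n\le k\le n'$. Then $\theta-\theta_n=O(1)$, and so $\|x\|_\infty\le61t\log n+O(1)$. By (9), $|\langle\theta,y-\frac12\mathbf 1\rangle|\le(t/40)\log n$ on $\mathcal S$.

Let $y^*$ maximize the score, and let $y\ne y^*$. If both lie in $\mathcal O$, they are neighbors. Otherwise one of them lies in $\mathcal S$, so $\langle\theta,y-\frac12\mathbf 1\rangle\le(t/40)\log n$, and they are joined by a simple path with interior in $\mathcal S$. In both cases, every edge $\{s,s'\}$ of the path has conductance

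$$\pi_\theta(s)P_\theta(s,s')=q\min\{\pi_\theta(s),\pi_\theta(s')\}\ge q\,\pi_\theta(y)\,n^{-1/20}.$$

Starting from $y$, the expected number of visits to $y$ before hitting $y^*$ equals $\pi_\theta(y)$ times the effective resistance between the two states (Levin and Peres, 2017, Lemma 9.6). It is therefore $O(n^{1/20})$, and it is no larger from any other start. Summing over $y$, the expected hitting time of $y^*$ is $O(n^{1/20})$ from every state.

Let $\Pi_\theta$ be the matrix with all rows equal to $\pi_\theta$, and let $Z_\theta=(I-P_\theta+\Pi_\theta)^{-1}$. For a function $f$, let $F(y)$ be the expected sum of $f-\pi_\theta f$ along the chain started at $y$, before it hits $y^*$. Then $F-P_\theta F=f-\pi_\theta f$ off $y^*$. The identity also holds at $y^*$, because both sides have zero mean under $\pi_\theta$. Hence $Z_\theta f=F-\pi_\theta F+\pi_\theta f$, and $\|Z_\theta\|=O(n^{1/20})$.

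As $P_\theta$ and $\Pi_\theta$ are globally Lipschitz, the resolvent identity gives $\|Z_{\theta_{k+1}}-Z_{\theta_k}\|=O(n^{1/10}\gamma_{k+1})$ for $n\le k<n'$.

**Step 4: convergence.** We use the Poisson equation decomposition of Métivier and Priouret (1984). With $G_k=P_{\theta_k}Z_{\theta_k}\mathrm{id}$, where $\mathrm{id}(y)=y$, we have

$$\bar y_{k+1}-\widehat y_t(\theta_k)=\frac{G_k(y_k)-G_k(y_{k+1})}{K_{k+1}}+\epsilon_{k+1}.$$

Here the $\epsilon_{k+1}$ are martingale differences, of size $O(n^{1/20})$ on the window. Take the inner product with $\gamma_{k+1}(\theta_k-\theta^\star)$, and sum over any subinterval of the window.

Since $\gamma_k/K_k$ is nonincreasing, summation by parts bounds the contribution of the first term by $O(\gamma_nn^{1/10}\log n)=o(1)$. For the second term, the squared bounds on the increments sum to $O(\gamma_nn^{1/10}\log^2n)=O(n^{-1/3})$. By the maximal Azuma-Hoeffding inequality, its partial sums exceed $n^{-1/12}$ in absolute value with conditional probability at most $2e^{-n^{1/6}/C}$, which is summable.

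Let $V_k=\|\theta_k-\theta^\star\|_2^2$. We have shown that almost surely, for all large close $n$ and uniformly in $n\le j\le k\le n'$,

$$V_k\le V_j-2\sum_{i=j}^{k-1}\gamma_{i+1}\langle\theta_i-\theta^\star,\widehat y_t(\theta_i)-\mu\rangle+o(1).$$

Fix $\delta>0$. As the sigmoid is strictly increasing, the inner product is nonnegative, and is at least some $c_\delta>0$ when $V_i\ge\delta$. Distinguishing whether or not $V$ falls below $\delta$ in the window, we get, for large close $n$,

$$\max_{n\le k\le n'}V_k\le V_n+\delta,\qquad V_{n'}\le\max(V_n-c_\delta,\,2\delta).$$

As $(\xi_k)$ is bounded, $n'$ is again close. Iterating from one sufficiently large close index gives $\limsup_kV_k\le3\delta$. Since $\delta$ is arbitrary, $\theta_k\to\theta^\star$. ∎

### A.5 Proof of Theorem 1

On transitions within $\mathcal S$, the true and confined kernels differ only in their holding probabilities in the exit cell. There, the ratio of the true probability to the confined one lies in $[\frac12,1]$. The parameter is the same function of the path under both algorithms.

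**(a)** If the chain visits $\mathcal O$ finitely often, then after some iteration $n_0$ it stays in $\mathcal S$ and avoids the exit cell. Given the history up to $n_0$, this event has the same probability as under confined training. That probability is zero by Proposition 3. Hence $\mathcal O$ is almost surely visited infinitely often, and Proposition 4 applies.

**(b)** From any initialization, $y_1\in\mathcal S$ with positive probability, since the chain can hold and every state outside $\mathcal S$ is adjacent to the exit cell. Condition on such a first iteration, and let $\Lambda$ be the number of later steps that start in the exit cell. Under confined training, $\Lambda<\infty$ almost surely by Proposition 3. The true chain therefore stays in $\mathcal S$ forever with probability at least $\mathbb E_{\mathrm{confined}}[2^{-\Lambda}]>0$. On that event, (2) gives

$$\|\theta_n\|_1\ge(x_n)_\beta\ge\gamma_1+\dots+\gamma_n-O(1),$$

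and the right-hand side is of order $n^{1-b}$.

**(c)** By Proposition 3 and the comparison above, with probability at least $1-\varepsilon$ the true chain stays in $\mathcal S$ and never enters the exit cell. Since $(x_0)_\beta\ge0$, the last display then holds without the $O(1)$ term. ∎

### A.6 Proof of Corollary 1

Apply Theorem 1 to a recursively enumerable set $A$ that is not decidable. By (a) and (b), an algorithm for item 1 would decide $A$.

For item 2, fix $0<\varepsilon<1-2\delta$ and an integer value of $s_\varepsilon$. The calibrated initialization of size $\max(s_\varepsilon,N^2)$ is rational and computable from $N$. Its probability of convergence is $1$ if $N\in A$, and at most $\varepsilon$ otherwise. An approximation within $\delta$ would distinguish these cases.

For item 3, use the same initializations with $\varepsilon=\frac14$. Suppose that a computable $f(N)$ bounds the median whenever $N\in A$. Compute an $n$ with $\gamma_1+\dots+\gamma_n>f(N)+1$, and consider

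$$\mathbb E\big[\min\{1,\max\{\|\theta_n\|_1-f(N),0\}\}\big].$$

This is a finite sum of computable reals. It is at most $\frac12$ if $N\in A$, and at least $\frac34$ otherwise, by (c). Approximating it would decide $A$. ∎
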